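# ASYMPTOTICALLY EFFICIENT ESTIMATION AND EXACT RECOVERY OF A PERIODIC TREND COEFFICIENT FOR SUBDIFFUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary solution of the overdamped fractional Langevin equation on the circle is observed continuously up to time $T$. The memory exponent $\alpha\in(0,1)$ is known. The trend coefficient is unknown, has zero mean and has integer Sobolev smoothness $k\ge2$. We show that the weighted $L^2$ minimax risk undergoes two phase transitions. For $\alpha>2/3$ its order is $T^{-2k/(2k+3-2/\alpha)}$, and for $\alpha=2/3$ it is $T^{-1}\log T$. In both cases we find the exact constant and an estimator attaining it. For $1/2<\alpha<2/3$ the order is $T^{-1}$. For $\alpha\le1/2$ the trend is recovered without error as soon as the path has visited the whole circle. Differentiating a kernel estimator of the invariant density, which is efficient for diffusions, is no longer efficient for $2/3\le\alpha<1$, and its efficiency is computed.

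*Mathematics Subject Classification.* 62M09, 62G07, 62G20, 60G22.

*Key words and phrases.* Fractional Langevin equation, invariant density, trend estimation, Pinsker's constant, exact recovery.

## 1. Introduction

Let $X^T=\{X_t,\ 0\le t\le T\}$ be the solution of

$$X_t=\xi+\int_0^t g(t-z)S(X_z)\,dz+N_t,\qquad g(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)},\tag{1}$$

where $0<\alpha<1$ and $N$ is a fractional Brownian motion independent of $\xi$, with

$$\mathbf E(N_t-N_z)^2=2\kappa|t-z|^\alpha,\qquad \kappa=1/\Gamma(1+\alpha).$$

This is the overdamped fractional Langevin equation of Kou and Xie [17], in the integral form of Li, Liu and Lu [18, Lemma 2]. It is a standard model of a particle in a viscoelastic medium. The kernel and the noise have the same exponent because of the fluctuation–dissipation relation. For $\alpha=1$ the equation reads $dX_t=S(X_t)dt+\sqrt2\,dW_t$.

The function $S$ is to be estimated from $X^T$. We take it $2\pi$-periodic, of zero mean and continuously differentiable, so Picard iteration gives a unique solution for every path of $N$. The initial value has the density

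$$f_S(x)=\frac1{G(S)}\exp\Big\{\int_0^xS(z)\,dz\Big\},\qquad 0\le x<2\pi,$$

where $G(S)$ normalizes. Then $X$ modulo $2\pi$ is stationary (Lemma 4), and for every $\alpha$

$$S=f_S'/f_S.\tag{2}$$

For diffusions on the line, Dalalyan and Kutoyants [7] showed that the analogue of (2) solves the estimation problem. A kernel estimator of $f_S'$ divided by an estimator of $f_S$ attains Pinsker's bound [21] for the risk weighted by $f_S^2$. Adaptation and asymptotic equivalence were treated afterwards in [6], [8]. Since (2) does not involve the dynamics, the same recipe is available when there is memory. We ask whether it remains optimal, and how much the path then reveals about $S$.

Let $r_T$ be the minimax risk with weight $f_S^2$ over the class of integer Sobolev smoothness $k\ge2$ defined in Subsection 2.1. We prove the following.

| Exponent | Minimax risk |
|---|---|
| $2/3<\alpha<1$ | $r_T\sim P_\alpha(k,R)\,T^{-2k/(2k+3-2/\alpha)}$ |
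| $\alpha=2/3$ | $r_T\sim P_{2/3}(k)\,T^{-1}\log T$ |
| $1/2<\alpha<2/3$ | $r_T\asymp T^{-1}$ |
| $0<\alpha\le1/2$ | $\log r_T\asymp-T$ |

The constants in the first two lines are explicit, see (3) and (4). In the third line the entire function is estimated at the parametric rate. In the last line a record of any positive length determines $S'$ at every visited point. For $2/3\le\alpha<1$, the best derivative of a kernel density estimator has the optimal rate, but its efficiency as an estimator of $f_S'$ is only

$$\sin^2\frac{\pi\alpha}2\cdot\frac{\sin\pi s}{\pi s}<1,\qquad s=\frac1\alpha-1.$$

The missing information lies in the second differences of the path, and our efficient estimator uses them.

The closest statistical work with fractional noise concerns other models. Comte and Marie [5] estimate the trend of $dX=S(X)dt+dB^H$, and Amorino, Nualart, Panloup and Sieber [1] estimate its stationary density. There the friction has no memory and (2) fails in general. Parametric problems for Volterra equations are studied in [2], [12]. We know of no earlier minimax result for the function $S$ in (1).

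Our lower bound follows the scheme of Golubev [13] and of [7]. For the upper bound, the martingale representation of local time used in [7] is not available. We replace it by a covariance inequality (Lemma 5) for Markov approximations of (1), whose constant does not depend on the approximation. Markov approximations of this kind are well known, see [11], [18].

Section 2 deals with $f_S'$ and Section 3 with $S$. Section 4 contains comments, and the Appendix contains three auxiliary lemmas.

## 2. Estimation of the Derivative of the Invariant Density

### 2.1. Conditions

Write $\|\cdot\|$ for the norm of $L^2[0,2\pi]$. All trends are periodic with zero mean. Fix an integer $k\ge2$, numbers $R,\delta>0$ and a trend $S_0$ in the periodic Sobolev space $H^k$. Put $f_0=f_{S_0}$ and

$$\Sigma=\big\{S\in H^k:\ \|S-S_0\|_\infty\le\delta,\ \ \|f_S^{(k+1)}-f_0^{(k+1)}\|^2\le R\big\}.$$

The radius $\delta$ is arbitrary. Thus the results cover both small neighborhoods and global classes. The two minimax risks are

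$$\tilde r_T=\inf_{\bar\vartheta}\sup_{S\in\Sigma}\mathbf E_S\|\bar\vartheta-f_S'\|^2,\qquad r_T=\inf_{\bar S}\sup_{S\in\Sigma}\mathbf E_S\|(\bar S-S)f_S\|^2 .$$

Let $\mathcal S_B$ be the set of trends for which $\|S\|_\infty$, $\|S'\|_\infty$ and the $1/2$-Hölder constant of $S'$ are at most $B$. It is closed and convex in $L^2$. On this set $f_S$ is bounded above and away from zero. By Sobolev embedding, $\Sigma\subset\mathcal S_B$ for some $B$, which we fix. Our estimators use at most $\alpha,k,R,B$. The constants $c,C>0$ and all remainder terms are uniform in $S$.

**In the rest of Section 2 we assume $1/2<\alpha<1$.** Put $s=1/\alpha-1$, $\gamma=1-2s$, $\tau_j=(\kappa j^2)^{-1/\alpha}$ and

$$v_\alpha=\frac{2\sin^2(\pi\alpha/2)}{\alpha\,\Gamma(1-s)}\,\kappa^{-1/\alpha},\qquad v_\alpha^\circ=2\,\Gamma(1+1/\alpha)\,\kappa^{-1/\alpha}.\tag{3}$$

For $\alpha\ge2/3$, that is $\gamma\ge0$, and for $v>0$ define

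$$\rho_T(v)=\begin{cases}\dfrac{2k+\gamma}{\gamma}\,R^{\frac{\gamma}{2k+\gamma}}\Big(\dfrac{kv}{\pi(k+\gamma)(2k+\gamma)T}\Big)^{\frac{2k}{2k+\gamma}},&\alpha>2/3,\\[3mm] \dfrac{v\log T}{2\pi kT},&\alpha=2/3.\end{cases}\tag{4}$$

Let $M=\lfloor\log T\rfloor$, and define $\Lambda=\Lambda(v)$ and the weights $K_j$ by

$$\Lambda^{2k+\gamma}=\frac{\pi RT(k+\gamma)(2k+\gamma)}{kv},\qquad K_j=\begin{cases}1,&|j|\le M,\\(1-|j/\Lambda|^k)_+,&|j|>M.\end{cases}\tag{5}$$

With sums over $M<j<\Lambda$, comparison with integrals gives

$$\frac v{\pi T}\sum j^{2k-2s}\big((\Lambda/j)^k-1\big)\to R,\qquad \frac v{\pi T}\sum j^{-2s}K_j\sim\rho_T(v),\tag{6}$$

$$R\Lambda^{-2k}+\frac v{\pi T}\sum j^{-2s}K_j^2\sim\rho_T(v).\tag{7}$$

Restricting the sums in (6) to multiples of a fixed integer $q$ divides them asymptotically by $q$. Also $\sum_{1\le j\le M}j^{-2s}=o(T\rho_T(v))$.

### 2.2. Lower Bound

Put $\nu=(1-\alpha)/2$, $\beta=\alpha+\nu$ and $\sigma^2=2\sin(\pi\alpha/2)$. For every $\alpha\in(0,1)$, the Mandelbrot–Van Ness representation [19] gives

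$$N_t=N_t^-+\frac\sigma{\Gamma(\beta)}\int_0^t(t-z)^{\beta-1}dW_z,\tag{8}$$

where the Gaussian process $N^-$ is independent of the Wiener process $W$. We use the Marchaud derivative

$$\mathcal Dy(t)=\frac\nu{\Gamma(1-\nu)}\int_0^\infty\big(y(t)-y(t-u)1_{\{u\le t\}}\big)u^{-1-\nu}du .$$

If $y$ is Hölder of order greater than $\nu$, then $I^\nu\mathcal Dy=y$, where $I^\nu$ is the Riemann–Liouville integral [22, §13]. Hence $I^\beta\mathcal Dy=I^\alpha y=g*y$.

Let $\mathbf P$ be the law of $(\xi,N^-,W)$ with uniform $\xi$, and put $X=\xi+N$. Since $\alpha>1/2$, we can choose $p\in(\nu,\alpha/2)$. Then

$$|\mathcal D[S(X)](t)|\le C\big(1+t^{-\nu}+\|N\|_{C^p[0,T]}\big).$$

By Fernique's theorem, Novikov's condition holds on all sufficiently short subintervals of $[0,T]$. Therefore [15, Corollary 3.5.14]

$$\mathcal L_S=2\pi f_S(\xi)\exp\Big\{\frac1\sigma\int_0^T\mathcal D[S(X)]\,dW-\frac1{2\sigma^2}\int_0^T\mathcal D[S(X)]^2dt\Big\}\tag{9}$$

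is a probability density. By Girsanov's theorem and (8), $X$ solves (1) under $\mathcal L_S\mathbf P$.

This experiment is at least as informative as $X^T$, so it suffices to prove lower bounds in it. If $\theta\mapsto S_\theta$ is smooth with values in $C^1$, the Fisher information is

$$I(\theta)=\mathbf E_\theta\big(\partial_\theta\log f_{S_\theta}(\xi)\big)^2+\sigma^{-2}\int_0^T\mathbf E_\theta\,\mathcal D[\partial_\theta S_\theta(X)]^2dt.\tag{10}$$

**Lemma 1.** *Let $y(x)=\chi(x)e^{ijx}$, where $j\ge1$ is an integer and $\chi$ is a periodic complex Lipschitz function. For $S\in\mathcal S_B$ and $T\ge1$,*

$$\sigma^{-2}\int_0^T\mathbf E_S|\mathcal D[y(X)]|^2dt\le Tj^{2s}\Big(v_\alpha^{-1}\int_0^{2\pi}|\chi|^2f_S\,dx+Cj^{-s/2}\Big).$$

*The constant depends on $\chi$ only through bounds on its supremum and Lipschitz norms.*

*Proof.* We reverse time on $[0,t]$, using Lemma 4, and then remove the indicator from $\mathcal D$. Up to an error $Ct^{-\nu}$, the variable $\mathcal D[y(X)](t)$ has the law of

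$$\frac\nu{\Gamma(1-\nu)}\int_0^\infty\big(y(\xi)-y(X_u)\big)u^{-1-\nu}du.$$

By (1), $|y(X_u)-y(\xi)e^{ijN_u}|\le C\min(1,|N_u|+ju^\alpha)$. Replacing $y(X_u)$ by $y(\xi)e^{ijN_u}$ therefore costs at most $Cj^{\nu/\alpha}=Cj^{s/2}$ in $L^2(\mathbf P_S)$. What remains is $y(\xi)$ times the independent variable

$$\zeta=\frac\nu{\Gamma(1-\nu)}\int_0^\infty(1-e^{ijN_u})u^{-1-\nu}du.$$

Let $\Omega$ have characteristic function $e^{-|t|^\alpha}$. Then $\mathbf Ee^{ij(N_u-N_z)}=\mathbf Ee^{i\Omega(u-z)/\tau_j}$. So $\mathbf E|\zeta|^2$ does not change if $jN_u$ is replaced by $\Omega u/\tau_j$. By Lemma 6,

$$\mathbf E|\zeta|^2=\mathbf E|\Omega/\tau_j|^{2\nu}=\sigma^2j^{2s}/v_\alpha.$$

It remains to square the resulting bound and integrate in $t$. □

**Theorem 1.** *If $2/3\le\alpha<1$, then $\liminf_{T\to\infty}\tilde r_T/\rho_T(v_\alpha)\ge1$. If $1/2<\alpha<2/3$, then $\tilde r_T\ge c/T$ and $r_T\ge c/T$ for $T\ge1$.*

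*Proof.* We use the van Trees inequality [10]. Consider a product prior with compactly supported $C^1$ densities, and let $J_\iota$ be the Fisher information of the prior of the coordinate $\theta_\iota$. Then any estimator $\bar\psi$ of $\psi(\theta)$ satisfies

$$\mathbb E(\bar\psi-\psi(\theta))^2\ge\frac{(\mathbb E\,\partial_\iota\psi)^2}{\mathbb EI_\iota+J_\iota}.\tag{11}$$

For the second assertion take $S_\theta=S_0+\theta\cos x$, which lies in $\Sigma$ for small $|\theta|$. Lemma 1 and (10) give $I(\theta)\le CT$, so the Bayes risk for $\theta$ under a fixed prior is at least $c/T$. Both $\|S_\theta-S_{\theta'}\|$ and $\|f'_{S_\theta}-f'_{S_{\theta'}}\|$ are at least $c|\theta-\theta'|$, and the assertion follows.

Now let $\alpha\ge2/3$ and $\Lambda=\Lambda(v_\alpha)$, and fix a small $\varepsilon>0$.

*The parametric family.* Cut the circle into $q$ equal arcs $\Delta_m$, and let $f_{0,m}$ be the minimum of $f_0$ on $\Delta_m$. Choose $q$ so that

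$$1-\varepsilon\le\frac{2\pi}q\sum_mf_{0,m}\le1.$$

Take smooth functions $0\le U_m\le1$, supported inside $\Delta_m$, with $\int U_m\ge(1-\varepsilon)2\pi/q$. An index $\iota$ consists of an arc $m$, a multiple $j$ of $q$ with $M<j<\Lambda$, and a choice between cosine and sine. Let $e_\iota$ be $\sqrt{q/\pi}\cos jx$ or $\sqrt{q/\pi}\sin jx$ on $\Delta_m$, and zero elsewhere. These functions are orthonormal. Set

$$f_\theta=f_0-\sum_\iota\theta_\iota j^{-2}(U_me_\iota)',\qquad S_\theta=f_\theta'/f_\theta .$$

*The prior.* Let $\zeta_\iota$ be independent and identically distributed, with a compactly supported $C^1$ density of mean zero, variance one and Fisher information at most $1+\varepsilon$. Put $\theta_\iota=t_\iota\zeta_\iota$, where

$$t_\iota^2=(1-\varepsilon)n_\iota\big((\Lambda/j)^k-1\big),\qquad n_\iota=f_{0,m}v_\alpha j^{-2s}/T.$$

The sum $Q=\sum j^{2k}\theta_\iota^2$ has $O(\Lambda)$ independent terms, each at most $C/\Lambda$. In particular $Q\le C$. By (6), $\mathbb EQ\le(1-\varepsilon+o(1))R$. Leibniz' rule, orthogonality and the Cauchy–Schwarz inequality give

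$$\|(f_\theta-f_0)^{(k+1)}\|^2\le(1+C/M)Q,\qquad \|f_\theta-f_0\|_{C^2}\le C\sum j|\theta_\iota|\le CM^{3/2-k}.$$

Thus, for large $T$, every $f_\theta$ is a positive density, all $S_\theta$ lie in a fixed set $\mathcal S_{B'}$, and $\|S_\theta-S_0\|_\infty\le\delta$. By Hoeffding's inequality, the prior probability of $S_\theta\notin\Sigma$ is at most $e^{-c\Lambda}$.

Estimators may be projected on a fixed ball of $L^2$ containing all $f_S'$, $S\in\Sigma$. Hence $\tilde r_T$ is at least the Bayes risk minus $Ce^{-c\Lambda}$.

*The Bayes risk.* We apply (11) to $\psi_\iota=\int f_\theta'e_\iota$. Two integrations by parts give $\partial_\iota\psi_\iota=\int U_me_\iota^2\ge1-2\varepsilon$ for large $T$.

Let $\iota,\iota'$ be the cosine and sine indices with the same $(m,j)$. Then

$$\partial_\iota S_\theta+i\,\partial_{\iota'}S_\theta=\chi e^{ijx},\qquad \chi=\sqrt{q/\pi}\;U_m/f_\theta+O(1/j),$$

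and $\chi$ is uniformly Lipschitz. Lemma 1 and (10) yield $I_\iota+I_{\iota'}\le(2+o(1))/n_\iota$. By (11) and the convexity of $1/x$, this pair of coordinates contributes at least

$$\frac{2(1-2\varepsilon)^2}{(1+o(1))n_\iota^{-1}+(1+\varepsilon)t_\iota^{-2}}\ge2(1-7\varepsilon)\,n_\iota K_j .$$

We sum over $(m,j)$, using Bessel's inequality and (6). The Bayes risk is at least $(1-8\varepsilon-o(1))\rho_T(v_\alpha)$. Now let $\varepsilon\to0$. □

### 2.3. Two Empirical Fourier Coefficients

Put $\varphi_j=\int_0^{2\pi}e^{ijx}f_S(x)dx$. The corresponding coefficient of $f_S'$ is $-ij\varphi_j$. The obvious unbiased estimator of $\varphi_j$ is

$$\varphi_j^\circ=\frac1T\int_0^Te^{ijX_t}dt.$$

To improve on it, define for $L>1$ an even signed measure $w_L$ of total mass zero by

$$\int y\,dw_L=\int_{1/L}^L\frac{2y(0)-y(u)-y(-u)}{u^2}\,du.$$

Let $\psi_L(t)=\int|t-u|^\alpha w_L(du)$. For large $j$ take $L=\log j$ and put

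$$F_j(t)=e^{ijX_t}\Big(-\psi_L(0)+ij\int X_{t+\tau_ju}\,w_L(du)\Big).\tag{12}$$

This is a functional of the path modulo $2\pi$ on $[t-L\tau_j,\,t+L\tau_j]$. In the proofs we extend that stationary path to negative times. We also need

$$V_L=\int_{\mathbb R}e^{-|t|^\alpha}\big(\psi_L^2-\psi_L*w_L\big)(t)\,dt,\qquad D_L=2\int_{1/L}^L\frac{H(u)}{u^2}du,$$

where $H(u)=\alpha\int_0^u(u-z)^{\alpha-1}(1-e^{-z^\alpha})dz$. By Lemma 6, $V_L$ and $D_L$ have finite positive limits $V$ and $D$, and $\kappa^{-1/\alpha}V/D^2=v_\alpha$.

**Lemma 2.** *As $j\to\infty$, uniformly in $T\ge1$ and $S\in\mathcal S_B$,*

$$j^2\,\mathbf{Var}_S\,\varphi_j^\circ\sim\frac{v_\alpha^\circ j^{-2s}}T,\qquad j^2\,\mathbf{Var}_S\Big[\frac1{D_LT}\int_0^TF_j(t)dt\Big]\sim\frac{v_\alpha j^{-2s}}T.$$

*Moreover, $j^2\,\mathbf{Var}_S\,\varphi_j^\circ\le Cj^{-2s}/T$ for all $j\ge1$.*

*Proof.* Both integrands have the form

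$$F(t)=e^{ijX_t}(a+i\ell_t),\qquad \ell_t=j\int X_{t+\tau u}\,w(du),\qquad \tau=\tau_j,$$

with $(a,w)$ equal to $(1,0)$ or to $(-\psi_L(0),w_L)$. Let $c(t)=\mathbf{Cov}(F(t),F(0))$. In this proof $\lesssim$ hides a constant times a power of $\log j$. The number $a$, the total variation of $w$ and each moment of $\ell_t$ are $\lesssim1$. Put $h=j^\eta\tau$, where $\eta>0$ satisfies

$$3\eta<\min(1,2s),\qquad 4\eta<4-2/\alpha .$$

For large $j$ we have $L\tau\le h$.

*Short lags.* First let $S=0$. The process $\mathcal B_t=jN_{\tau t}$ satisfies

$$\mathbf{Cov}\Big(\int\mathcal B\,d\mu,\int\mathcal B\,d\mu'\Big)=-\iint|u-z|^\alpha\mu(du)\mu'(dz)$$

for compactly supported measures of mass zero. With $\psi=|\cdot|^\alpha*w$, Gaussian integration by parts gives

$$\mathbf E_0F(\tau t)\overline{F(0)}=e^{-|t|^\alpha}\big[(a+\psi(0)-\psi(t))^2-(\psi*w)(t)\big].\tag{13}$$

The bracket is $\lesssim1$. The integral of (13) over $\mathbb R$ is $2\Gamma(1+1/\alpha)$ in the first case and $V_L$ in the second.

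Now let $S$ be arbitrary and $|t|\le2h$. The product $F(t)\overline{F(0)}$ depends only on increments of $X$ in an interval of length $4h$. By stationarity we may move this interval to $[0,4h]$, where $|X-\xi-N|\le Ch^\alpha$. Hence the expectation of the product differs from its value for $S=0$ by $\lesssim jh^\alpha\lesssim j^{-1+\eta}$. The same replacement and the bound $|\varphi_j|\le C/j$ show that $|\mathbf E_SF|\lesssim j^{-1+\eta}$.

Both $hj^{-1+\eta}$ and $h^2$ are smaller than $\tau$ by a power of $j$. Consequently $\int_{-2h}^{2h}(1-|t|/T)c(t)dt$ equals $\tau$ times the integral of (13), plus $o(\tau)$.

*Long lags.* It remains to prove

$$\int_{2h}^\infty|c(t)|\,dt=o(\tau).\tag{14}$$

We use the reversible Markov process $\mathbf Y$ of Lemma 4, with semigroup $P_t$, and compute $F$ from its first component $X^n$. Let

$$\Psi(\mathbf Y_0)=\mathbf E[F(h)\mid\mathbf Y_0]-\mathbf EF(h).$$

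Since $w$ is even, reversibility shows that $F(-h)$ gives the same function $\Psi$. By the Markov property, the covariance in this model is

$$c^n(t)=\langle P_{t-2h}\Psi,\Psi\rangle\ge0,\qquad t\ge2h.$$

We bound the two quantities that appear in Lemma 5.

To bound $\Psi$, we freeze the trend, as in [9]. On $[0,2h]$, equation (21) gives

$$X^n_t=X^n_0+R_n(t)S(X_0^n)+N_t^n+O(h^{3\alpha/2})\quad\text{in }L^4.$$

Dropping the remainder changes $F(h)$ by $\lesssim jh^{3\alpha/2}\lesssim j^{-2+2\eta}$ in $L^2$. The remaining process is Gaussian given $\mathbf Y_0$. The conditional variance of the phase of $F(h)$ is then $j^2R_n(2h)$, which tends to $2^\alpha j^{\alpha\eta}$ as $n\to\infty$. The corresponding conditional expectation is therefore smaller in $L^2$ than any power of $1/j$. Thus

$$\limsup_{n}\|\Psi\|_{L^2(\Pi_S)}^2\lesssim j^{-4+4\eta}.$$

Next, differentiate (21) with respect to $y_l=Y_l(0)$. This gives a linear Volterra equation with forcing term $e^{-a_lt}-1$. Hence $|\partial X_t^n/\partial y_l|\le Ca_lh$ on $[0,2h]$, and

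$$|\Psi|_*^2\lesssim j^2h^2\lesssim\tau j^{2\eta-2s}.$$

By the choice of $\eta$, both bounds are $o(\tau)$. Weak convergence and the uniform moment bounds give $c^n(t)\to c(t)$. Now (14) follows from Lemma 5 and Fatou's lemma.

For the finitely many remaining values of $j$, the last assertion follows in the same way from Lemma 5 with $\Psi=e^{ijx}-\varphi_j$. □

The statistic $F_j/D_L$ is biased. Its bias

$$b_j(S)=D_L^{-1}\,\mathbf E_SF_j(0)-\varphi_j$$

is a known functional of $S$, and it depends only weakly on $S$.

**Lemma 3.** *For large $j$ and $S,\tilde S\in\mathcal S_B$,*

$$|b_j(S)-b_j(\tilde S)|\le Cj^{-2}\log j\;\|S-\tilde S\|.$$

*Proof.* Let $A_t^S(x)$ be the integral term in (1) when $\xi=x$. The independence of $\xi$ and $N$, followed by reversibility, gives

$$\mathbf E_Se^{ijX_0}(X_{\pm t}-X_0)=\int_0^tg(t-z)\,\mathbf E_S\big[S(X_0)e^{ijX_z}\big]dz.$$

By (2), the last expectation equals $-ij\varphi_je^{-\kappa j^2z^\alpha}+\epsilon_z(S)$, where

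$$\epsilon_z(S)=\int_0^{2\pi}f_S'(x)e^{ijx}\,\mathbf E\big[e^{ijN_z}(e^{ijA^S_z(x)}-1)\big]dx.$$

A change of variable shows that

$$j^2\int_0^{\tau_ju}g(\tau_ju-z)e^{-\kappa j^2z^\alpha}dz=u^\alpha-H(u).$$

When this is integrated against $w_L$, the term $|u|^\alpha$ cancels $-\psi_L(0)$ in (12), and the term $-H$ gives $D_L$. Therefore

$$b_j(S)=\frac{ij}{D_L}\int w_L(du)\int_0^{\tau_j|u|}g(\tau_j|u|-z)\,\epsilon_z(S)\,dz.\tag{15}$$

Suppose $\kappa Bt^\alpha\le1/4$. Differentiating (1) in $x$ shows that $x\mapsto x+A^S_t(x)+N_t$ is a diffeomorphism of the circle, with derivative in $[2/3,4/3]$. Hence, for each path of $N$,

$$\|A_t^S-A_t^{\tilde S}\|\le\int_0^tg(t-z)\big(B\|A_z^S-A_z^{\tilde S}\|+2\|S-\tilde S\|\big)dz.$$

It follows that $\|A_t^S-A_t^{\tilde S}\|\le Ct^\alpha\|S-\tilde S\|$. We also have $|A_t^S|\le Ct^\alpha$ and $\|f_S'-f_{\tilde S}'\|\le C\|S-\tilde S\|$. Thus

$$|\epsilon_z(S)-\epsilon_z(\tilde S)|\le Cjz^\alpha\|S-\tilde S\|.$$

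Insert this in (15), and use $j^2\tau_j^{2\alpha}=Cj^{-2}$ and $\int|u|^{2\alpha}|w_L|(du)\le CL$. □

### 2.4. Kernel-type Estimators

Let $f_T^\circ(x)=(2\pi)^{-1}\sum_{|j|\le T}\varphi_j^\circ e^{-ijx}$. Lemma 2 and Parseval's identity give, uniformly on $\mathcal S_B$,

$$\mathbf E_S\|f_T^\circ-f_S\|^2\le\frac CT,\qquad\text{and, if }\alpha<\frac23,\qquad \mathbf E_S\|(f_T^\circ)'-f_S'\|^2\le\frac CT.\tag{16}$$

By a kernel-type estimator of $f_S'$ we mean the derivative of a kernel density estimator, that is

$$\vartheta_K(x)=\frac1{2\pi}\sum_jK_j\,(-ij\varphi_j^\circ)\,e^{-ijx}$$

with arbitrary nonrandom weights $K_j$.

**Theorem 2.** *For $2/3\le\alpha<1$,*

$$\inf_K\sup_{S\in\Sigma}\mathbf E_S\|\vartheta_K-f_S'\|^2\sim\rho_T(v_\alpha^\circ).$$

*This value is attained asymptotically by the estimator $\vartheta_T^\circ$ with the weights (5) for $v=v^\circ_\alpha$.*

*Proof.* The risk of $\vartheta_K$ equals

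$$\frac1{2\pi}\sum_jj^2\big(|K_j|^2\,\mathbf{Var}_S\,\varphi_j^\circ+|1-K_j|^2|\varphi_j|^2\big).\tag{17}$$

The weights (5) satisfy $|1-K_j|\le|j/\Lambda|^k1_{\{|j|>M\}}$. Write $f_S=(f_S-f_0)+f_0$. The first part has bias of norm at most $\sqrt R\,\Lambda^{-k}$. The second has bias $o(\Lambda^{-k})$, because $f_0\in H^{k+1}$ and $M\to\infty$. Lemma 2 and (7) give the upper bound.

For the lower bound put $\Lambda=\Lambda(v_\alpha^\circ)$, $n_j=v_\alpha^\circ j^{-2s}/T$ and $t_j^2=(1-\varepsilon)n_j((\Lambda/j)^k-1)$. Consider the densities with

$$f'=f_0'+\frac1\pi\sum_{M<j<\Lambda}\pm\,t_j\cos jx.$$

By (6) and the Cauchy–Schwarz inequality, $\sum t_j\to0$, and for large $T$ all their trends lie in $\Sigma$. Average (17) over the signs and minimize over each $K_j$. The result is at least

$$\frac{1-o(1)}\pi\sum_{M<j<\Lambda}\frac{n_jt_j^2}{n_j+t_j^2}\ge(1-\varepsilon-o(1))\,\rho_T(v_\alpha^\circ).\qquad\square$$

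By (3) and the reflection formula,

$$\frac{v_\alpha}{v_\alpha^\circ}=\sin^2\frac{\pi\alpha}2\cdot\frac{\sin\pi s}{\pi s}.$$

This is the efficiency announced in the Introduction. For example, at $\alpha=2/3$ kernel-type estimators need a record $2\pi/3$ times longer than the estimator constructed next.

### 2.5. Asymptotically Efficient Estimator

For a function $\vartheta$, let $\mathcal R\vartheta$ be the ratio $\vartheta/f_T^\circ$ truncated to $[-B,B]$ where $f_T^\circ>0$, and zero elsewhere. Treating these two cases separately and using (2), we get

$$f_S\,|\mathcal R\vartheta-S|\le|\vartheta-f_S'|+3B\,|f_T^\circ-f_S|.\tag{18}$$

Let $\tilde S_T$ be the $L^2$ projection of $\mathcal R\vartheta_T^\circ$ on $\mathcal S_B$. By Theorem 2, (16) and (18), $\mathbf E_S\|\tilde S_T-S\|^2\le C\rho_T(v_\alpha)$ on $\Sigma$.

Put $\varphi_j^*=\varphi_j^\circ$ for $0\le j\le M$, and

$$\varphi_j^*=\frac1{D_L(T-2)}\int_1^{T-1}F_j(t)\,dt-b_j(\tilde S_T),\qquad j>M.$$

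Let $\varphi^*_{-j}=\overline{\varphi_j^*}$. With the weights (5) for $v=v_\alpha$, define

$$\vartheta_T^*(x)=\frac1{2\pi}\sum_jK_j\,(-ij\varphi_j^*)\,e^{-ijx}.$$

**Theorem 3.** *For $2/3\le\alpha<1$,*

$$\sup_{S\in\Sigma}\mathbf E_S\|\vartheta_T^*-f_S'\|^2\sim\tilde r_T\sim\rho_T(v_\alpha).$$

*Proof.* Replace $b_j(\tilde S_T)$ by $b_j(S)$. By Lemma 3, the mean squared norm of the change in $\vartheta_T^*$ is at most

$$C\,\mathbf E_S\|\tilde S_T-S\|^2\sum_{j>M}j^{-2}\log^2j=o(\rho_T(v_\alpha)).$$

After the replacement, all $\varphi_j^*$ are unbiased. The risk then has the form (17), with the second variance of Lemma 2 for $|j|>M$. The bias bound from the proof of Theorem 2 and (7) show that it is at most $(1+o(1))\rho_T(v_\alpha)$. Theorem 1 gives the opposite inequality. □

## 3. Trend Coefficient Estimation

### 3.1. Lower Bound and Asymptotically Efficient Estimator

**Theorem 4.** *If $2/3\le\alpha<1$, then $r_T\sim\rho_T(v_\alpha)$, and the estimator $\mathcal R\vartheta_T^*$ attains this bound asymptotically. If $1/2<\alpha<2/3$, then $r_T\asymp1/T$, and the estimator $\mathcal R(f_T^\circ)'$ attains this order.*

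*Proof.* The upper bounds follow from (18), (16) and Theorem 3, since $1/T=o(\rho_T(v_\alpha))$. The lower bound for $\alpha<2/3$ is in Theorem 1.

For $\alpha\ge2/3$, let $\bar S$ be any estimator. Truncation does not increase its loss, so we may assume $|\bar S|\le B$. Then

$$\|\bar Sf_T^\circ-f_S'\|\le\|(\bar S-S)f_S\|+B\|f_T^\circ-f_S\|.$$

Hence $\sqrt{\tilde r_T}\le\sqrt{r_T}+CT^{-1/2}$, and Theorem 1 applies. □

### 3.2. Exact Recovery

For $\alpha\le1/2$ the trend can be read from the second-order term of the squared increments. For $0<a<b<T$ and small $u>0$, put

$$Q_u(a,b)=u^{-2\alpha}\int_a^b\big[(X_{t+u}-X_t)^2-2\kappa u^\alpha\big]dt.$$

**Theorem 5.** *Let $0<\alpha\le1/2$ and $T>0$. For every $S\in\mathcal S_B$ and $0<a<b<T$, almost surely,*

$$\frac1n\sum_{l=n+1}^{2n}Q_{2^{-l}}(a,b)\longrightarrow\frac2{\Gamma(1+2\alpha)}\int_a^bS'(X_t)\,dt\tag{19}$$

*as $n\to\infty$ along the perfect squares. Consequently, there is an estimator $\hat S_T$ that equals $S$ almost surely on the event that $X^T$ visits the whole circle. It satisfies*

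$$\sup_{S\in\mathcal S_B}\mathbf P_S(\hat S_T\ne S)\le Ce^{-cT}.$$

*Moreover, $ce^{-CT}\le r_T\le Ce^{-cT}$ for $T\ge1$.*

*Proof.* In Steps 1–3 the constants may depend on $a$ and $T$. Write $\nabla_uy_t=y_{t+u}-y_t$, and let $A_t$ be the integral term in (1). Extend $N$ to the real line. Its spectral density is $\pi^{-1}\sin(\pi\alpha/2)|\omega|^{-1-\alpha}$.

*Step 1: linearization.* Put $g=0$ on the negative half-line and $g_u(z)=g(z+u)-g(z)$. Then

$$\nabla_uA_t=\int_{-u}^tg_u(z)S(X_{t-z})\,dz,\qquad \int|g_u(z)|\,|z|^pdz=C_pu^{\alpha+p}\quad(0\le p<1-\alpha).$$

In particular $|\nabla_uA_t|\le2\kappa Bu^\alpha$. Since $S'$ is $1/2$-Hölder,

$$S(X_{t-z})=S(X_t)+S'(X_t)(N_{t-z}-N_t)+O(|z|^{3\alpha/4})\quad\text{in }L^2.$$

For $t\ge a$, both $\int_{-u}^tg_u$ and $\int_t^\infty|g_u(z)|z^{\alpha/2}dz$ are $O(u)$. As $3\alpha/4<1-\alpha$, we obtain in $L^2$

$$\nabla_uA_t=S'(X_t)Z_{u,t}+O(u^{7\alpha/4}),\qquad Z_{u,t}=\int_{-u}^\infty g_u(z)(N_{t-z}-N_t)\,dz.$$

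The $L^2$ norm of $Z_{u,t}$ is $Cu^{3\alpha/2}$. Expanding $(\nabla_uN+\nabla_uA)^2$ gives in $L^1$

$$Q_u(a,b)=G_u+2\int_a^bS'(X_t)\,\zeta_u(t)\,dt+O(u^{\alpha/4}).\tag{20}$$

Here $\zeta_u(t)=u^{-2\alpha}Z_{u,t}\nabla_uN_t$, and $G_u$ is the statistic $Q_u(a,b)$ computed from $N$.

*Step 2: the cross term.* By self-similarity, the process $\zeta_u$ has the law of $\zeta_1(\cdot/u)$. The stationary process $Z_{1,t}$ is obtained from $N$ by the filter $(e^{i\omega}-1)(i\omega)^{-\alpha}$. Hence, by (22),

$$\mathbf E\zeta_1=\frac{\sin(\pi\alpha/2)\cos(\pi\alpha/2)}\pi\int_{\mathbb R}\frac{|e^{i\omega}-1|^2}{|\omega|^{1+2\alpha}}d\omega=\frac1{\Gamma(1+2\alpha)}.$$

The covariance of $\nabla_1N$ is integrable and that of $Z_{1,\cdot}$ is bounded. Their cross-covariance is square integrable, because the cross-spectral density is. By Wick's formula, the covariance of $\zeta_1$ is integrable. So the integral of $\zeta_u-\mathbf E\zeta_u$ over an interval of length $h$ has $L^2$ norm at most $C\sqrt{uh}$.

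Cut $[a,b]$ into $O(u^{-1/2})$ intervals of length at most $\sqrt u$, and freeze $S'(X_t)$ on each of them. Freezing costs $O(u^{\alpha/8})$ in $L^1$, and the centered integrals contribute $O(u^{1/4})$ in total. Thus the middle term of (20) differs from the right side of (19) by $O(u^{\alpha/8})$ in $L^1$.

*Step 3: the Gaussian term.* Let $u'\le u\le1$. Wick's formula and Parseval's identity give

$$0\le\mathbf EG_uG_{u'}\le\frac C{(uu')^{2\alpha}}\int_{\mathbb R}\frac{\min(1,u^2\omega^2)\min(1,u'^2\omega^2)}{|\omega|^{2+2\alpha}}d\omega\le C\Big(\frac{u'}u\Big)^{1/2}u^{1-2\alpha}.$$

In the last step we bounded the second minimum by $|u'\omega|^{2\alpha+1/2}$. Since $\alpha\le1/2$, the average of the variables $G_{2^{-l}}$ in (19) has variance $O(1/n)$. The other errors are exponentially small in $n$. The Borel–Cantelli lemma proves (19).

*Step 4: the estimator.* Apply (19) to all rational $a,b$. This recovers, measurably, the continuous function $t\mapsto S'(X_t)$, and hence $S'$ on the visited arc. If the arc is the whole circle, let $\hat S_T$ be the primitive with zero mean. Otherwise, or if the construction fails, put $\hat S_T=0$.

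If the circle is not covered, then $|N_{t+1}-N_t|\le2\pi+2\kappa B$ for $t=0,\dots,\lfloor T\rfloor-1$. By (8), each of these increments is conditionally Gaussian given the past, with variance bounded below. So this event has probability at most $Ce^{-cT}$. This proves both upper bounds.

*Step 5: the lower bound.* Choose $S_1\in\Sigma$, different from $S_0$ but equal to it on a closed arc of positive length. Let $E_T$ be the event that $X^T$ stays in this arc. The two solutions with the same $\xi$ and $N$ coincide until they leave the arc. On $E_T$ their laws therefore have the density ratio $f_{S_1}(\xi)/f_0(\xi)\ge c$. Hence $r_T\ge c\,\mathbf P_{S_0}(E_T)$.

Let $p_n(t)$ be the probability that the process $X^n$ of Lemma 4, with trend $S_0$, stays in the open arc up to time $t$. The killed semigroup is self-adjoint, so $p_n$ is the Laplace transform of a measure of mass at most one. By Hölder's inequality, $p_n(T)\ge p_n(t_0)^{T/t_0}$ for $T\ge t_0$. For small $t_0$, weak convergence gives $\liminf p_n(t_0)>0$. It also gives $\mathbf P_{S_0}(E_T)\ge\limsup p_n(T)\ge e^{-CT}$. □

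## 4. Concluding Remarks

**4.1. The exponent 2/3.** By Lemma 2, the $j$-th Fourier coefficient of $f_S'$ is estimated with variance of order $j^{-2s}/T$. For diffusions $s=0$, which is the white noise behavior discussed in [7]. The variances become summable exactly when $\alpha<2/3$. This agrees with the classical fact, going back to Berman's method [3], that the local time of a fractional Brownian motion of index less than $1/3$ has a square integrable derivative. As $\alpha\to1$, both constants in (3) tend to 2, and (4) becomes the bound of [7] after matching the normalizations.

**4.2. The exponent 1/2.** For $\alpha>1/2$ the density (9) is positive. All the laws of $X^T$ are then equivalent, so the range of $\alpha$ in Theorem 5 cannot be enlarged. For a linear trend on the line the process is Gaussian, and the same threshold is suggested by the spectral criteria for equivalence of Gaussian measures [14]; see also [4]. Theorem 5 identifies a whole function in a non-Gaussian model. The boundary case is of physical interest, since the memory exponent reported for a single protein molecule in [20] is close to $1/2$.

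**4.3. What is not proved.** For $1/2<\alpha<2/3$ we obtain the order of the risk but not its constant. For $\alpha\le1/2$ we do not identify the constant in the exponent. All results assume a periodic trend, a stationary start and a continuous record without measurement error.

## 5. Appendix

In Lemmas 4 and 5, $0<\alpha<1$ and $S\in\mathcal S_B$. We have

$$g(t)=\int_0^\infty e^{-at}\mu(da),\qquad \mu(da)=\frac{\sin\pi\alpha}\pi\,a^{-\alpha}da.$$

For $0\le l<n^2$ put $a_l=l/n$ and $\mu_l=\mu([a_l,a_l+1/n))$. Let $g_n(t)=\sum_l\mu_le^{-a_lt}$ and $R_n(t)=\int_0^tg_n$. With independent Wiener processes $W_l$, consider the system

$$dY_l=\big(-a_lY_l+\mu_lS(X^n)\big)dt+\sqrt{2\mu_l}\,dW_l\quad(l\ge1),$$

$$dX^n=\mu_0S(X^n)\,dt+\sqrt{2\mu_0}\,dW_0+\sum_{l\ge1}dY_l .$$

Let $\mathbf Y=(X^n\bmod2\pi,\,(Y_l)_{l\ge1})$ start from the law $\Pi_S$ with density proportional to $f_S(x)\exp\{-\sum_{l\ge1}a_ly_l^2/(2\mu_l)\}$.

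**Lemma 4.** *The diffusion $\mathbf Y$ is stationary and reversible. Its Dirichlet form is*

$$\mathcal E_S(G)=\sum_l\mu_l\int|\partial_lG|^2d\Pi_S,\qquad \partial_0=\partial_x,\quad\partial_l=\partial_x+\partial_{y_l}\ \ (l\ge1).$$

*As $n\to\infty$, $X^n$ converges in law to $X$ in $C[0,T]$ for every $T$. In particular, $X$ modulo $2\pi$ is stationary and reversible, with marginal density $f_S$.*

*Proof.* Let $p$ be the density of $\Pi_S$. The generator is $\sum_l\mu_l\big(\partial_l^2+(\partial_l\log p)\partial_l\big)$, which proves the first two assertions. Solving the equations for $Y_l$ gives

$$X_t^n=X_0^n+\int_0^tg_n(t-z)S(X_z^n)\,dz+N_t^n,\tag{21}$$

$$N_t^n=\sum_{l\ge1}(e^{-a_lt}-1)Y_l(0)+\sum_{l\ge0}\sqrt{2\mu_l}\int_0^te^{-a_l(t-z)}dW_l(z).$$

The process $N^n$ is Gaussian, independent of $X_0^n$, and has stationary increments. Its variance is $2R_n(t)$, and its conditional variance given $\mathbf Y_0$ is $R_n(2t)$.

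We have $g_n(t)\le e^{t/n}g(t)$ and $g_n(t)\to g(t)$. Hence $g_n\to g$ in $L^1[0,T]$, and $N^n\to N$ in law by Kolmogorov's tightness criterion. Realize this convergence almost surely, with a common independent initial value. Gronwall's inequality for weakly singular kernels, applied to the difference of (21) and (1), gives uniform convergence of $X^n$ to $X$. □

The relaxation rates $a_l$ accumulate at zero as $n\to\infty$. The next lemma takes the place of a uniform spectral gap for functions that depend weakly on the slow coordinates. Let $P_t$ be the semigroup of $\mathbf Y$, and put

$$|\Psi|_*=\max_{l\ge1}\,a_l^{-1}\|\partial_{y_l}\Psi\|_{L^2(\Pi_S)}.$$

**Lemma 5.** *If $\int\Psi\,d\Pi_S=0$, then*

$$\int_0^\infty\langle P_t\Psi,\Psi\rangle\,dt\le C\big(\|\Psi\|^2_{L^2(\Pi_S)}+|\Psi|_*^2\big),$$

*where $C$ depends only on $\alpha$ and $B$.*

*Proof.* We first reduce to $S=0$. By the spectral theorem, the left side equals

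$$\sup_G\big\{2\operatorname{Re}\langle\Psi,G\rangle-\mathcal E_S(G)\big\}.$$

This is the variational formula of Kipnis and Varadhan [16]. Put $\Phi=2\pi f_S\Psi$. Then $\langle\Psi,G\rangle_{\Pi_S}=\langle\Phi,G\rangle_{\Pi_0}$ and $\mathcal E_S\ge c\,\mathcal E_0$. The function $\Phi$ is centered under $\Pi_0$. Its norm and seminorm are comparable with those of $\Psi$, because $f_S$ does not depend on $y$. So it is enough to prove the lemma for $S=0$ and the function $\Phi$. Below, norms are taken in $L^2(\Pi_0)$.

Fix $\lambda\in(1/(2-\alpha),1)$. For $t>1$ put $\varepsilon=t^{-\lambda}$, and call an index $l$ slow if $a_l<\varepsilon$. Let $\Phi^\varepsilon$ be the average of $\Phi$ over the slow coordinates $y_l$. The Gaussian Poincaré inequality gives

$$\|\Phi-\Phi^\varepsilon\|^2\le|\Phi|_*^2\sum_{0<a_l<\varepsilon}\mu_la_l\le|\Phi|_*^2\,\varepsilon\,\mu([0,2\varepsilon])\le C|\Phi|_*^2\,\varepsilon^{2-\alpha}.$$

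Expand $\Phi^\varepsilon=\sum_je^{ijx}\Phi_j(y)$. For $S=0$, the initial point is uniform and independent of everything else, so terms with different $j$ are uncorrelated at all times.

The function $\Phi_0$ is centered and depends on Ornstein–Uhlenbeck coordinates with rates at least $\varepsilon$. Its covariance at lag $t$ is at most $e^{-\varepsilon t}\|\Phi_0\|^2$.

For $j\ne0$, the contribution of the slow indices to $X_t^n-X_0^n$ is Gaussian and independent of the other coordinates. The covariance of the $j$-th term is therefore at most

$$\|\Phi_j\|^2\exp\Big\{-\sum_{a_l<\varepsilon}\mu_l\int_0^te^{-a_lz}dz\Big\}\le\|\Phi_j\|^2\exp\big\{-e^{-1}t\,\mu([0,1/t])\big\}=\|\Phi_j\|^2e^{-ct^\alpha}.$$

Since $\langle P_t\Phi,\Phi\rangle=\|P_{t/2}\Phi\|^2$ and $P_{t/2}$ is a contraction, we get

$$\langle P_t\Phi,\Phi\rangle\le2\|\Phi\|^2\big(e^{-t^{1-\lambda}}+e^{-ct^\alpha}\big)+C|\Phi|_*^2\,t^{-\lambda(2-\alpha)}.$$

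The right side is integrable on $(1,\infty)$. On $[0,1]$ the bound $\|\Phi\|^2$ suffices. □

Finally we evaluate the constants. We use the identity

$$|t|^p=c_p\int_{\mathbb R}\frac{1-\cos\omega t}{|\omega|^{1+p}}d\omega,\qquad c_p=\frac{\Gamma(1+p)\sin(\pi p/2)}\pi,\quad0<p<2.\tag{22}$$

**Lemma 6.** *Let $1/2<\alpha<1$, and let $\Omega$ have characteristic function $e^{-|t|^\alpha}$. Then*

$$\mathbf E|\Omega|^{1-\alpha}=\frac2\pi\,\Gamma(1-\alpha)\cos\frac{\pi\alpha}2\;\Gamma(1-s)=\frac{\sigma^2}{\kappa^sv_\alpha},$$

*and, as $L\to\infty$,*

$$D_L\to D=\frac{2\pi\alpha\,\Gamma(1-s)}{\sin\pi\alpha},\qquad V_L\to V=\frac{2\pi^2\alpha\,\Gamma(1-s)}{\cos^2(\pi\alpha/2)}.$$

*In particular, $\kappa^{-1/\alpha}V/D^2=v_\alpha$.*

*Proof.* Integration by parts gives

$$\int_0^\infty(1-e^{-z^\alpha})z^{\alpha-2}dz=\frac{\Gamma(1-s)}{1-\alpha}.$$

Together with (22) for $p=1-\alpha$, this proves the first formula. Together with Fubini's theorem and

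$$\int_z^\infty(u-z)^{\alpha-1}u^{-2}du=\Gamma(\alpha)\Gamma(2-\alpha)z^{\alpha-2},$$

it proves the formula for $D$.

By scaling, $|\psi_L(t)|\le C|t|^{\alpha-1}$ and

$$\psi_L(t)\to-|t|^{\alpha-1}\int_0^\infty\frac{|1+u|^\alpha+|1-u|^\alpha-2}{u^2}du=-\pi\alpha\tan\frac{\pi\alpha}2\;|t|^{\alpha-1}.$$

The last integral is reduced to beta integrals by one integration by parts. Since $\alpha>1/2$, dominated convergence gives

$$\int e^{-|t|^\alpha}\psi_L^2\,dt\to2\pi^2\alpha\,\Gamma(1-s)\tan^2\frac{\pi\alpha}2.$$

The Fourier transform $\hat w_L(\omega)=2\int_{1/L}^L(1-\cos\omega u)u^{-2}du$ increases to $\pi|\omega|$. By (22) and monotone convergence,

$$-\int e^{-|t|^\alpha}(\psi_L*w_L)\,dt=2\pi c_\alpha\,\mathbf E\frac{\hat w_L(\Omega)^2}{|\Omega|^{1+\alpha}}\to2\pi^3c_\alpha\,\mathbf E|\Omega|^{1-\alpha}=2\pi^2\alpha\,\Gamma(1-s).$$

The sum of the two limits is $V$. □
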